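# The Memory–Redundancy Trade-off for Universal Compression of Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Patterns of i.i.d. sequences can be compressed with diminishing per-symbol redundancy by keeping a count for every symbol. Lou and Farnoud showed that the count-free compressor used in data deduplication instead loses about $\ln\min(k,n/\ln n)$ nats per symbol, where $n$ is the sequence length and $k$ the alphabet size. We determine what can be achieved with $B$ bits of memory. As $B$ and $\min(n,k)/B$ tend to infinity, the optimal average-case redundancy per symbol is $\ln\ln(\min(n,k)/B)-1-\gamma+o(1)$, where $\gamma$ is Euler's constant. We also find the average- and worst-case redundancies to within a constant per symbol for all $n$, $k$ and $B$. The first is doubly logarithmic and the second is logarithmic. Finally, over unknown alphabets there is a sharp threshold at $\beta^*n$ bits, where $0.89<\beta^*<1$ is given by a variational formula. Below it the average-case redundancy is linear in $n$. Above it the redundancy is within $o(1)$ of the unconstrained optimum, which is $\tilde\Theta(n^{1/3})$.**

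## I. Introduction

A universal compressor must come close to the entropy of every source in a class. Over a large alphabet, it is natural to send the distinct symbols separately and to compress only the *pattern*, in which each symbol is replaced by its rank in order of first appearance [2], [3]. For i.i.d. sources over arbitrary alphabets, the average- and worst-case redundancies of length-$n$ patterns are both $n^{1/3}$ up to logarithmic factors [4], [5]. The compressors behind these bounds use the number of occurrences of every symbol.

Data deduplication also separates symbols from their pattern, but it keeps no counts and spends equally many bits on every pointer into the dictionary [6]. Lou and Farnoud [1] took this as the starting point for a study of the trade-off between complexity and redundancy. They modeled a simple compressor as one that gives equal probability to all patterns in each cell of a partition. For two partitions suggested by deduplication, they showed that both per-symbol redundancies have order $\log\min(k,n/\log n)$. They mentioned a bound on total space as an alternative constraint that appears harder to analyze, and asked for constraints that combine low redundancy with affordable cost.

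This paper treats the space constraint. The compressor knows the time and the current dictionary size, and has $B$ further bits of state. Put $m=\min(n,k)$ and $b=B+1$, and let $\bar R(n,k,B)$ and $\hat R(n,k,B)$ be the optimal average- and worst-case redundancies in nats. Our main result is that, as $B\to\infty$ and $m/B\to\infty$,

$$\bar R(n,k,B)=n\Big(\ln\ln\frac mB-1-\gamma+o(1)\Big).\tag{1}$$

A Zipf law is asymptotically least favorable. We also show that, uniformly over all $n,k,B$,

$$\bar R(n,k,B)=n\ln\ln\Big(e+\frac mb\Big)+O(n),\qquad \hat R(n,k,B)=n\ln\Big(1+\frac\kappa b\Big)+O(n),\tag{2}$$

where $\kappa=\min\big(k,\ n/\ln(e+n/b)\big)$. Finally, we determine to first order the memory needed for diminishing per-symbol redundancy over unknown alphabets. It equals the memory needed to store all the counts losslessly with high probability.

Thus most of the average-case loss found in [1] can be removed with no extra memory. What remains is expensive: raising the memory from nothing to $m^{0.99}$ bits saves only a constant per symbol.

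The closest earlier work on space bounds is by Gagie and Manzini [7] and Gagie, Karpinski and Nekrich [8]. For individual sequences over a known alphabet, they show that roughly $k^{1/c}$ bits are necessary and sufficient to come within a factor $c$ of the empirical entropy. Our worst-case formula is an additive counterpart for patterns, and restarting the model in blocks is a device used in [7]. Constant-size alphabets are treated in [9], and finite-memory inference is surveyed in [10]. A doubly logarithmic overhead is familiar from move-to-front and interval coding [11]–[13], which maintain recency information for every symbol. The elementary Theorem 7 below adapts that idea. To our knowledge, the average-case lower bound, the compressor that matches it, and the threshold are new.

## II. Preliminaries and Notation

We write $\log$ for the binary logarithm and $[n]=\{1,\dots,n\}$. Entropies, divergences and the binary entropy function $h_2$ are in nats. Let $d(x,y)=x\ln(x/y)-x+y\ge0$.

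A standard exponential variable $\xi$ has $\mathbb E\ln\xi=-\gamma$. The sum of $v$ independent copies has expected logarithm at least $\ln v-1/v$.

We also use the bounded differences inequality [15]. If a function of $t$ independent variables changes by at most $c$ when one variable changes, then it deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/(tc^2)}$.

### A. Sequences and patterns

Let $X_1,X_2,\dots$ be i.i.d. with a law $p$ supported on $s\le k$ symbols. The value $k=\infty$ allows every finite $s$. Let $Y_1,\dots,Y_s$ be the symbols in order of first appearance, and let $\lambda_j$ be the position where $Y_j$ first appears. The pattern is defined by $\psi_t=j$ when $X_t=Y_j$.

The prefix $\psi^t$ has $K_t$ distinct indices. Its *multiplicity vector* $\mathbf N^t=(N_1,\dots,N_{K_t})$ lists how often each occurs. For example, $\psi^5=12131$ has $\mathbf N^5=(3,1,1)$. Patterns of length $t$ correspond to set partitions of $[t]$, and the induced probability $p(\psi^t)$ depends only on the multiset of multiplicities.

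We put

$$w_j=p(Y_j),\qquad F_j=\sum_{i\ge j}w_i,$$

with $w_j=0$ for $j>s$.

### B. Compressors with bounded memory

A *$B$-bit compressor* has a state $\sigma_t\in[2^B]$, with $\sigma_0$ fixed. From $(t,K_t,\sigma_t)$ it forms a distribution $q_t$ on $[K_t+1]$, whose last entry stands for a new symbol. It then reads $\psi_{t+1}$ and computes $\sigma_{t+1}$ from $(t,K_t,\sigma_t,\psi_{t+1})$. Its rules may depend on $n$, $k$ and $B$.

We allow $q_t$ to have total mass less than one, since normalizing only helps. As in [1], code length is identified with the logarithm of the inverse probability. Only the state is charged as memory. The deduplication compressor of [1], [6] has $B=0$.

With $q(\psi^n)=\prod_{t=0}^{n-1}q_t(\psi_{t+1})$ and $R(p,q)=\mathbb E\ln\big(p(\psi^n)/q(\psi^n)\big)$, define

$$\bar R(n,k,B)=\inf_q\sup_pR(p,q),\qquad \hat R(n,k,B)=\inf_q\sup_p\max_{\psi^n}\ln\frac{p(\psi^n)}{q(\psi^n)},$$

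where $q$ ranges over $B$-bit compressors. We have $0\le\bar R\le\hat R$. The average-case redundancy for $k=\infty$ with no constraint on $q$ is denoted $\bar R(n)$.

Our lower bounds use only the fact that $q_t$ takes at most $2^B$ values for given $t$ and $K_t$. They therefore remain valid if the state is recomputed from the whole past at each step.

## III. General Results for Compressors with Bounded Memory

Let $P_t$ be the conditional law of $\psi_{t+1}$ given $\psi^t$, and let

$$r_t=(w_1,\dots,w_{K_t},F_{K_t+1}).$$

Then $r_t$ is the law of $\psi_{t+1}$ given $X^t$. It is also the law given $X^t$ and the entire order $Y_1,\dots,Y_s$. Indeed, given $X^t$, the subsequence of future samples whose values do not occur in $X^t$ is independent of $\psi_{t+1}$.

**Lemma 1.** *For every compressor,*

$$R(p,q)=\sum_{t<n}\mathbb ED(P_t\|q_t),\qquad 0\le \mathbb ED(r_t\|q_t)-\mathbb ED(P_t\|q_t)\le\frac s{t+1}.$$

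*Proof:* The identity is the chain rule. Since $P_t=\mathbb E[r_t\mid\psi^t]$, every prediction $q_t$ that is a function of $\psi^t$ satisfies

$$\mathbb ED(r_t\|q_t)=\mathbb ED(r_t\|P_t)+\mathbb ED(P_t\|q_t).$$

It remains to bound $\mathbb ED(r_t\|P_t)$. Let $c_x$ count the occurrences of $x$ in $X^t$, and put $\tilde p_x=(c_x+1)/(t+s)$. Merging the unseen symbols turns $\tilde p$ into a prediction that depends only on $\psi^t$. Apply the last display to this prediction. Data processing, Jensen's inequality and $\mathbb E[1/(c_x+1)]\le1/((t+1)p_x)$ give

$$\mathbb ED(r_t\|P_t)\le \mathbb ED(p\|\tilde p)\le\ln\sum_x\mathbb E\frac{p_x^2}{\tilde p_x}\le\ln\frac{t+s}{t+1}\le\frac s{t+1}.\qquad\blacksquare$$

The next lemma is the classical exponential representation of a size-biased order; see [14, Sec. 3].

**Lemma 2.** *Let $\xi_1,\xi_2,\dots$ be independent standard exponentials, independent of the sequence $X$. For $j\le s$ put $T_j=\sum_{i\le j}\xi_i/F_i$ and $\tau_{Y_j}=T_j$. Then the $\tau_x$ are independent exponentials with rates $p_x$. In particular, whenever $g(\xi)$ is integrable,*

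$$\mathbb E\sum_jw_j\,g(w_jT_j)=\mathbb Eg(\xi).\tag{3}$$

*Proof:* Take independent exponentials with rates $p_x$. By memorylessness, their increasing order has the law of $(Y_j)$. Given that order, the successive gaps are independent exponentials with rates $F_j$. This is the joint law constructed in the statement. The left side of (3) is $\sum_xp_x\mathbb Eg(p_x\tau_x)$. ■

Our compressors group the possible indices into classes and learn only the class frequencies.

**Lemma 3.** *For positive integers $A$ and $J$, let $V=\binom{A+J-1}{J-1}$. There is a sequential predictor on $J$ classes that knows the time, has at most $V$ states, and assigns to every class sequence $y^n$ a probability at least*

$$V^{-\lceil n/A\rceil}\max_\omega\prod_{t=1}^n\omega(y_t),$$

*where $\omega$ ranges over nonnegative vectors of total mass at most one.*

*Proof:* Use the add-one rule and reset the counts every $A$ steps. The time determines the sum of the counts, so $V$ states suffice. An epoch of length $u\le A$ with counts $c_1,\dots,c_J$ receives probability

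$$\binom{u+J-1}{J-1}^{-1}\binom{u}{c_1,\dots,c_J}^{-1}.$$

The first factor is at least $1/V$. By the multinomial theorem, the second is at least $\prod_y\omega(y)^{c_y}$. ■

## IV. Lower Bounds on Pattern Redundancies

### A. The average case

Even a compressor that knows $p$ does not know which index belongs to which symbol. The proof of the next lemma shows that one bit of memory about this assignment saves at most $(\ln2)\max_xp_x$ nats per step.

**Lemma 4.** *Let $\theta$ and $\theta'$ be the largest and smallest positive probabilities of $p$, and let $f(u)=\sum_xp_x^2e^{-p_xu}$. Every $B$-bit compressor satisfies*

$$\mathbb ED(P_t\|q_t)\ge\sum_xp_x\,\mathbb E\ln\frac{p_x}{p_x^2+f(\tau_x)}-1-\theta\ln\big((s+1)2^B\big)-\frac{s}{t+1}\Big(1+\ln\frac\theta{\theta'}\Big).$$

*Proof:* Let $\mathcal G_j$ be generated by $\lambda_j$ and $X^{\lambda_j-1}$. Given $\mathcal G_j$, the symbol $Y_j$ is drawn from the unseen symbols in proportion to $p$. Hence

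$$h_j:=\mathbb E[w_j\mid\mathcal G_j]=\frac1{F_j}\sum_{i\ge j}w_i^2.$$

Note that $\{j\le K_t\}=\{\lambda_j\le t\}\in\mathcal G_j$.

We first bound the gain from memory. For a fixed nonnegative vector $v$, put

$$\Gamma(v)=\sum_{j\le K_t}\Big(w_j\ln\frac{v_j}{h_j}-v_j+h_j\Big).$$

Since $y^\alpha\le1+\alpha(y-1)$ for $y\ge0$ and $0<\alpha\le1$,

$$\mathbb E\big[(v_j/h_j)^{w_j/\theta}\mid\mathcal G_j\big]\le1+\frac{v_j-h_j}\theta\le e^{(v_j-h_j)/\theta}.$$

Successive conditioning gives $\mathbb Ee^{\Gamma(v)/\theta}\le1$. The vector $(q_t(1),\dots,q_t(K_t),0,\dots,0)$ belongs to a fixed list of at most $(s+1)2^B$ vectors. Summing over this list and using Jensen's inequality,

$$\mathbb E\Gamma(q_t)\le\theta\ln\sum_v\mathbb Ee^{\Gamma(v)/\theta}\le\theta\ln\big((s+1)2^B\big).$$

Moreover,

$$D(r_t\|q_t)\ge\sum_{j\le K_t}d(w_j,q_t(j))=\sum_{j\le K_t}d(w_j,h_j)-\Gamma(q_t),$$

and $\mathbb E\sum_{j\le K_t}(h_j-w_j)=0$. Therefore

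$$\mathbb ED(r_t\|q_t)\ge\mathbb E\sum_{j\le K_t}w_j\ln\frac{w_j}{h_j}-\theta\ln\big((s+1)2^B\big).\tag{4}$$

Next we extend the sum to all $j\le s$. As $h_j\ge\theta'$ and $\mathbb EF_{K_t+1}=\sum_xp_x(1-p_x)^t\le s/(t+1)$,

$$\mathbb E\sum_{j>K_t}w_j\ln\frac{w_j}{h_j}\le\frac s{t+1}\ln\frac\theta{\theta'}.\tag{5}$$

Finally, $\sum_jw_j\ln F_j\ge\int_0^1\ln u\,du=-1$, because the left side is an upper Riemann sum. Lemma 2 and Jensen's inequality, applied conditionally on $\tau_x$, give

$$\begin{aligned}\mathbb E\sum_{j\le s}w_j\ln\frac{w_j}{h_j}&\ge-1+\sum_xp_x\,\mathbb E\ln\frac{p_x}{\sum_{y:\tau_y\ge\tau_x}p_y^2}\\&\ge-1+\sum_xp_x\,\mathbb E\ln\frac{p_x}{p_x^2+f(\tau_x)}.\end{aligned}\tag{6}$$

Combining (4)–(6) with Lemma 1 completes the proof. ■

**Theorem 5.** *As $m/b\to\infty$,*

$$\bar R(n,k,B)\ge n\Big(\ln\ln\frac mb-1-\gamma-o(1)\Big).$$

*The bound holds for a single source, which may be known to the compressor.*

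*Proof:* Put $a=B+\lceil\log(m+1)\rceil$ and $\ell=\ln(m/a)$. If $b\ge\log(m+1)$, then $b\le a\le2b$. Otherwise $a$ and $b$ are both $O(\log m)$. In either case $\ell\sim\ln(m/b)\to\infty$, and also $a\to\infty$. Consider the Zipf law

$$p_x=\frac1{Zx},\qquad a<x\le m/\ell^3,$$

whose normalizing constant is $Z=\ell-3\ln\ell+O(1)$. Comparing the term $x$ with the integral over $[x,x+1]$,

$$f(u)\le\Big(1+\frac1a\Big)^2\int_0^\infty\frac{e^{-u/(Zy)}}{(Zy)^2}\,dy=\frac{(1+1/a)^2}{Zu}.$$

Writing $p_x\tau_x=\xi$ and applying Jensen's inequality to the denominator,

$$\mathbb E\ln\frac{p_x}{p_x^2+f(\tau_x)}\ge\mathbb E\ln\frac{Z\xi}{\xi/x+(1+1/a)^2}\ge\ln Z-\gamma-\frac4a.$$

Since $\theta\le1/(aZ)$ and $s\le m$, the memory term in Lemma 4 is at most $1/Z$. If $t+1\ge n/\ell$, the last term there is at most $(1+\ell)/\ell^2$. Thus

$$\mathbb ED(P_t\|q_t)\ge\ln\ell-1-\gamma-o(1)$$

for at least $n(1-1/\ell)$ values of $t$. The other terms in Lemma 1 are nonnegative, and $(\ln\ell)/\ell\to0$. ■

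The constant has a simple interpretation. If $X\sim p$ is independent of the variables $\tau_x$, then $f$ is the density of $\tau_X$. Apart from the correction $p_x^2$, the first two terms of Lemma 4 equal $I(X;\tau_X)$, the information that a symbol's first arrival time carries about it. For the Zipf law, $\ln(1/p_X)$ is nearly uniform on an interval of length about $\ell$. It is observed through the additive noise $\ln\xi$, whose differential entropy is $1+\gamma$.

### B. The worst case

**Theorem 6.** *For all $n,k,B$, we have $\hat R(n,k,B)\ge n\ln(1+\kappa/b)-O(n)$, with an absolute implied constant.*

*Proof:* Let $K=\lfloor\kappa\rfloor$. If $K\le b$, the claim follows from $\hat R\ge0$. Otherwise, choose a uniformly random $b$-subset $S$ of $[K]$. Let $\psi^n$ consist of $1,2,\dots,K$ followed by $n-K$ independent uniform draws from $S$.

For a fixed prediction $v$, Maclaurin's inequality gives $\mathbb E\prod_{j\in S}(Kv_j)\le1$. For $t\ge K$, the prediction $q_t$ lies in a list of at most $2^B$ vectors. Hence

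$$\mathbb E\ln\big(Kq_t(\psi_{t+1})\big)\le\frac1b\,\mathbb E\max_v\ln\prod_{j\in S}(Kv_j)\le\frac{B\ln2}b\le1.$$

Some pattern of this form therefore has $\ln(1/q(\psi^n))\ge(n-K)(\ln K-1)$.

Now take a source with $b$ symbols of probability $1/(2b)$ and $K-b$ symbols of probability $1/(2(K-b))$. Summing over all assignments of the first group to $S$ and the second group to its complement,

$$p(\psi^n)\ge\frac{b!\,(K-b)!}{(2b)^{n-K+b}\,(2(K-b))^{K-b}}\ge e^{-K}2^{-n}b^{-(n-K)}.$$

Thus $\hat R\ge(n-K)\ln(K/b)-O(n)$. The definition of $\kappa$ gives $K\ln(K/b)\le n$, and $1+\kappa/b\le3K/b$. ■

## V. Low-Memory Sequential Compressors

### A. A compressor without state

We begin with a small change to the deduplication compressor. It keeps probability $1/2$ for a new symbol but gives shorter pointers to older entries:

$$q_t(j)=\frac1{2j\sum_{i\le K_t}1/i}\quad(j\le K_t),\qquad q_t(K_t+1)=\frac12.$$

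**Theorem 7.** *This $0$-bit compressor satisfies $R(p,q)\le n\ln(2\ln m+4)$ for every source.*

*Proof:* The expected index of symbol $x$ is $1+\sum_{y\ne x}p_y/(p_x+p_y)\le1/p_x$. Therefore $\mathbb E\sum_jjw_j^2\le1$. By Jensen's inequality and $K_t\le m$,

$$\mathbb ED(r_t\|q_t)\le\ln\mathbb E\sum_j\frac{r_t(j)^2}{q_t(j)}\le\ln\big(2(1+\ln m)+2\big).$$

Now apply Lemma 1. ■

For $m=2^{40}$, the bound is below six bits per symbol. It does not conflict with [1], whose constraints force the probability to ignore the values of the pointers.

### B. An optimal compressor for the average case

To match Theorem 5, we learn the earliest indices individually and the later ones in geometrically growing blocks.

**Theorem 8.** *As $B\to\infty$ and $m/B\to\infty$,*

$$\bar R(n,k,B)\le n\Big(\ln\ln\frac mB-1-\gamma+o(1)\Big).$$

*Proof:* All error terms below are uniform in $p$ and $t$. Set

$$C=\big\lfloor\min(B,\ln(m/B))^{1/3}\big\rfloor,\qquad a=\lfloor B/C\rfloor,\qquad\Delta=\frac{\ln(m/a)}C,\qquad\epsilon=\Delta^{-1/2}.$$

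Then $C,a,\Delta\to\infty$ and $C\Delta\sim\ln(m/B)$. Partition the positive integers into the blocks

$$I_0=[1,a],\qquad I_c=\big(ae^{(c-1)\Delta},ae^{c\Delta}\big]\quad(1\le c\le C),\qquad I_{C+1}=(m,\infty).$$

*The compressor.* The classes are "new", the single indices in $I_0$, and the blocks $I_1,\dots,I_C$. They cover all possibilities because $K_t\le m$. Predict the class by Lemma 3 with $A=B$ and $J=a+C+1=o(B)$. Then $\ln V=o(B)$, so eventually $B$ bits suffice, and $\lceil n/A\rceil\ln V=o(n)$. Within $I_c$, give index $j$ the fraction $1/(jZ_c)$ of the class probability, where $Z_c=\sum_{j\in I_c}1/j\le\Delta+1$.

*A comparison code.* Let $W_c=\sum_{j\in I_c}w_j$ and $G_c=\sum_{c'\ge c}W_{c'}$. Lemma 3 holds for each individual sequence, so $\omega$ may depend on the order $(Y_j)$. Our code length thus exceeds by at most $o(n)$ the length obtained from

$$q^\circ(\text{new})=\epsilon,\qquad q^\circ(j)=\epsilon w_j\quad(j\in I_0),\qquad q^\circ(j)=\frac{(1-2\epsilon)W_c}{jZ_c}\quad(j\in I_c,\ 1\le c\le C).$$

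Recall that $r_t$ is the law of $\psi_{t+1}$ given $X^t$ and the order. Also $H(\psi^n)\ge\sum_{t<n}\mathbb EH(r_t)$, since conditioning reduces entropy. Consequently

$$R(p,q)\le\sum_{t<n}\mathbb ED(r_t\|q^\circ)+o(n),\tag{7}$$

where the last entry of $r_t$ is compared with $q^\circ(\text{new})$.

Fix $t$. Let $\mathcal A=\{j:a<j\le K_t\}$ and $\eta=1-\mathbb E\sum_{j\in\mathcal A}w_j$. The entries of $r_t$ outside $\mathcal A$ contribute at most $\eta\ln(1/\epsilon)$ to $\mathbb ED(r_t\|q^\circ)$.

For $j\in\mathcal A\cap I_c$, let $i=\min I_{c-1}$. Then $F_i=G_{c-1}$ and $j-i+1\ge(1-e^{-\Delta})j$. The variable $T_j$ of Lemma 2 is at least $(\xi_i+\dots+\xi_j)/G_{c-1}$. Conditioning on the whole sequence $X$ and using $j>a\to\infty$, we obtain

$$\ln j\le\mathbb E[\ln T_j\mid X]+\ln G_{c-1}+o(1).$$

Substituting this into $\ln(w_j/q^\circ(j))$ gives

$$\begin{aligned}\mathbb ED(r_t\|q^\circ)\le{}&\eta\ln\frac1\epsilon+(1-\eta)\ln\Delta+\mathbb E\sum_{j\in\mathcal A}w_j\ln(w_jT_j)\\&+\mathbb E\sum_{c=0}^{C+1}W_c\ln\frac{G_{c-1}}{W_c}+o(1).\end{aligned}\tag{8}$$

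Here $G_{-1}=1$. The last sum has been extended from $\mathcal A$ to all indices, which is allowed because $G_{c-1}\ge W_c$.

*The term $-\gamma$.* For $j\notin\mathcal A$, use $-\ln(w_jT_j)\le\ln(1/\epsilon)+\ln^+(\epsilon/(w_jT_j))$, where $\ln^+=\max(\ln,0)$. We have $\mathbb E\ln^+(\epsilon/\xi)\le\int_0^\epsilon\ln(\epsilon/u)\,du=\epsilon$. Two applications of (3) then give

$$\mathbb E\sum_{j\in\mathcal A}w_j\ln(w_jT_j)\le-\gamma+\eta\ln\frac1\epsilon+\epsilon.\tag{9}$$

*The term $-1$.* Let $\delta=C^{-1/2}$ and $G_{C+2}=0$. By Jensen's inequality,

$$\begin{aligned}\sum_cW_c\ln\frac{G_{c-1}}{W_c}&\le\sum_cW_c\ln(G_{c+1}+\delta)+\ln\sum_c\frac{G_{c-1}+\delta}{G_{c+1}+\delta}\\&\le\int_0^1\ln(u+\delta)\,du+\ln\Big(C+2+\frac2\delta\Big)=\ln C-1+o(1).\end{aligned}\tag{10}$$

The second line uses a lower Riemann sum and $\sum_c(G_{c-1}-G_{c+1})\le2$.

Insert (9) and (10) in (8). Since $2\ln(1/\epsilon)=\ln\Delta$, the terms in $\eta$ cancel, leaving

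$$\mathbb ED(r_t\|q^\circ)\le\ln(C\Delta)-1-\gamma+o(1).$$

The theorem follows from (7). ■

### C. An optimal compressor for the worst case

**Theorem 9.** *For all $n,k,B$, we have $\hat R(n,k,B)\le n\ln(1+\kappa/b)+O(n)$, with an absolute implied constant.*

*Proof:* We may assume $B\le2n$, since the bound for $B=2n$ is already $O(n)$. Apply Lemma 3 with $A=J=\lfloor B/2\rfloor+1$. Then $V\le4^{J-1}\le2^B$ and $\lceil n/A\rceil\ln V=O(n)$.

Let $z_t=0$ if $\psi_t$ is new, and $z_t=\psi_t$ otherwise. The class at time $t$ is $z_t\bmod J$. Each class divides half of its probability equally among its previously seen indices. Class $0$ gives its other half to the new symbol.

Consider a pattern with multiplicities $N_1,\dots,N_K$. In $z^n$, the value $0$ occurs $K$ times and $j$ occurs $N_j-1$ times. Taking $\omega$ to be the empirical class distribution and using $c^c\ge c!$,

$$q(\psi^n)\ge e^{-O(n)}\Big(1+\frac Kb\Big)^{-(n-K)}\,\frac{K!\prod_j(N_j-1)!}{n^n}.$$

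At least $n!/(K!\prod_jN_j!)$ patterns have this multiset of multiplicities, and they are equally likely. Hence $p(\psi^n)\le K!\prod_jN_j!/n!$. Since $\prod_jN_j\le2^n$ and $n^n\le e^nn!$,

$$\ln\frac{p(\psi^n)}{q(\psi^n)}\le(n-K)\ln\Big(1+\frac Kb\Big)+O(n).$$

This proves the claim when $K\le\kappa$. If $\kappa<K\le m$, put $\Lambda=\ln(e+n/b)$. Then $\kappa=n/\Lambda$ and $K=y\kappa$ with $1<y\le\Lambda$. Also $\ln(1+\kappa/b)\ge\Lambda-1-\ln\Lambda\ge\Lambda/2-1$. Therefore

$$\Big(1-\frac Kn\Big)\ln\Big(1+\frac Kb\Big)\le\ln\Big(1+\frac\kappa b\Big)+\ln y-\frac y\Lambda\Big(\frac\Lambda2-1\Big)\le\ln\Big(1+\frac\kappa b\Big)+1.\qquad\blacksquare$$

**Corollary 10.** *Formulas (1) and (2) hold.*

*Proof:* Theorems 5 and 8 give (1), and Theorems 6 and 9 give the formula for $\hat R$.

Suppose the error per symbol in the formula for $\bar R$ tends to infinity in absolute value along some sequence of parameters. Pass to a subsequence on which each of $m/b$ and $B$ is bounded or tends to infinity. If $m/b$ is bounded, then $0\le\bar R\le\hat R=O(n)$ by Theorem 9. If $m/b\to\infty$ and $B$ is bounded, Theorems 5 and 7 apply. In the remaining case (1) applies. Each case gives a contradiction. ■

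## VI. The Memory Threshold for Diminishing Redundancy

For $k=\infty$, Theorem 5 shows that diminishing per-symbol redundancy requires $\Omega(n)$ bits. We now find the constant.

For a nonnegative vector $v$ with sum $|v|$, let $\mathcal E(v)=\sum_iv_i\ln(|v|/v_i)$. This function is homogeneous of degree one and nondecreasing in each coordinate. It is uniformly continuous on bounded sets of any fixed finite dimension. For a probability measure $\nu$ on $[0,\infty)$, define

$$\pi_i=\int e^{-z}\frac{z^i}{i!}\,d\nu(z),\qquad\Xi(\nu)=\int_0^1\mathcal E\big((\pi_ix^i)_{i\ge0}\big)\,dx,\qquad\beta^*=\frac{\sup_\nu\Xi(\nu)}{\ln2}.$$

Let $\Xi_M$ be defined in the same way using only the coordinates $i<M$. By monotone convergence, $\Xi_M\uparrow\Xi$.

**Lemma 11.** *We have $0.89<\beta^*<1$.*

*Proof:* For the point mass at $z$, integration gives

$$\Xi=\sum_{i\ge0}\pi_i\Big(\frac{\ln(1/\pi_i)}{i+1}+\frac i{(i+1)^2}\Big)-\frac{1-(1+z)e^{-z}}z.$$

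At $z=3/2$, the terms $i\le8$ give $\Xi>0.619>0.89\ln2$.

For the upper bound, use the identity

$$\mathcal E(v)=(\ln2)\sum_i(i+1)v_i-\sum_id\big(v_i,2^{-i-1}|v|\big).$$

With $v_i=\pi_ix^i$, the first term integrates to $\ln2$, so $\Xi\le\ln2$.

Suppose $\Xi\to\ln2$ along a sequence of measures, and pass to a subsequence on which each $\pi_i$ tends to a limit $\pi_i'$. By Fatou's lemma, $\pi_i'x^i=2^{-i-1}\sum_j\pi_j'x^j$ for all $i$ and almost all $x$. The cases $i=0,1$ force $\pi_0'=0$, and then $\pi'=0$. But Gibbs' inequality with the geometric law of ratio $3/4$ gives

$$\Xi\le\ln\frac43+(\ln4)\sum_i\frac{\pi_i}{i+1}\to\ln\frac43,$$

a contradiction. ■

The next lemma identifies $\beta^*$ as the cost of storing the multiplicity vector. Let $\nu_t$ be the law of $t\,p(X_1)$.

**Lemma 12.** *(a) For every $\beta>\beta^*$ there are $c>0$ and, for all large $t$, sets $\mathcal T_t$ with $|\mathcal T_t|\le2^{\beta t}$ such that $\Pr(\mathbf N^t\notin\mathcal T_t)\le e^{-ct}$ for every $p$.*

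*(b) For fixed $M$, we have $H(\mathbf N^t)\ge t(\Xi_M(\nu_t)-o(1))$, uniformly in $p$.*

*Proof:* Let $\pi$ correspond to $\nu_t$. For fixed $i$, the probability that $X_u$ is the first occurrence of a symbol appearing exactly $i+1$ times in $X^t$ is

$$\frac{\binom{t-u}i}{\binom{t-1}i}\sum_yp_y\Pr\big(\mathrm{Bin}(t-1,p_y)=i\big)=\pi_i\Big(1-\frac ut\Big)^i+o(1).\tag{11}$$

The error is uniform in $p$ and $u\in[t]$. Indeed, for $p_y\le t^{-2/3}$, the binomial law is within $2t^{-1/3}$ in total variation of the Poisson law with mean $tp_y$. For larger $p_y$, both laws give $i$ probability $o(1)$.

(a) Fix $\epsilon>0$ and $M\ge2$ with $2h_2(1/M)\le\epsilon$. Split $[t]$ into $Q$ consecutive intervals of nearly equal length, where $Q$ is a large constant. For $i<M$, let $V_{l,i}$ count the symbols that first appear in interval $l$ and have multiplicity $i+1$.

Changing one sample changes $V_{l,i}$ by at most $2$. Outside an event of probability at most $2QMe^{-t/(2Q^4)}$, every $V_{l,i}$ is therefore within $t/Q^2$ of its mean. In that case (11) gives

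$$\Big|\frac{QV_{l,i}}t-\pi_ix^i\Big|\le\frac{M+1}Q+o(1)\qquad\text{whenever }\ \frac{l-1}Q\le1-x\le\frac lQ.$$

If $Q$ and then $t$ are large enough, homogeneity and uniform continuity imply

$$\sum_l\mathcal E(V_l)\le t\big(\Xi_M(\nu_t)+\epsilon\big)\le t(\beta^*\ln2+\epsilon).$$

Let $\mathcal T_t$ consist of the multiplicity vectors of all patterns with $\sum_l\mathcal E(V_l)\le t(\beta^*\ln2+\epsilon)$. Such a vector is determined by three pieces of data.

- The table $(V_{l,i})$ has at most $(t+1)^{QM}$ possibilities.
- The entries larger than $M$ are determined by their positions and their partial sums. These are two subsets of $[t]$ of size at most $t/M$, giving at most $e^{\epsilon t}$ possibilities.
- The orders of the remaining entries within the intervals are counted by a product of multinomial coefficients, which is at most $\exp\sum_l\mathcal E(V_l)$.

Taking $\epsilon$ small proves (a).

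(b) Let $\mathbf c$ record the count of each alphabet symbol in $X^t$. Let $U_{u,i}$ be $(i+1)/(t-u+1)$ times the number of symbols that have count $i+1$ and are absent from $X^{u-1}$.

Given $\mathbf c$ and $X^{u-1}$, the sample $X_u$ is a uniform draw from the remaining multiset. Thus $U_{u,i}$ is the conditional probability of the event in (11), and $|U_u|$ is the conditional probability that $X_u$ is new. The vector $\mathbf c$ determines $K_t$, and together with $X^{\lambda_j-1}$ it determines $N_1,\dots,N_{j-1}$. Setting $N_j=0$ for $j>K_t$, the chain rule gives

$$H(\mathbf N^t)\ge H(\mathbf N^t\mid\mathbf c)\ge\sum_jH\big(N_j\mid\mathbf c,\lambda_j,X^{\lambda_j-1}\big)=\sum_{u=1}^t\mathbb E\,\mathcal E(U_u).$$

Discard the coordinates $i\ge M$, which can only decrease $\mathcal E$. For $u\le t-t^{2/3}$, one sample changes each remaining coordinate by at most $2Mt^{-2/3}$. These coordinates therefore concentrate around their means, uniformly in $p$ and $u$. Now (11) and uniform continuity turn the sum into a Riemann sum for $t\,\Xi_M(\nu_t)$, with error $o(t)$. ■

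**Theorem 13.** *Fix $\beta>0$. As $n\to\infty$,*

$$\bar R(n,\infty,\lfloor\beta n\rfloor)=\begin{cases}\Theta(n),&\beta<\beta^*,\\ \bar R(n)+o(1),&\beta>\beta^*.\end{cases}$$

*Proof:* Suppose first that $\beta>\beta^*$. Let $q^*$ attain $\bar R(n)$; it exists by compactness and lower semicontinuity. Averaging $q^*$ over permutations of the $n$ positions does not increase its redundancy, by exchangeability and convexity. After this averaging, $q^*(\psi^t)$ depends only on the multiplicities. Its next prediction is therefore a function of $\mathbf N^t$.

For $t>n/2$, take $\mathcal T_t$ from Lemma 12(a) with an exponent strictly between $\beta^*$ and $\beta$. For $t\le n/2$, let $\mathcal T_t$ contain all multiplicity vectors, of which there are at most $2^{n/2}$.

The compressor stores $\mathbf N^t$ as an element of $\mathcal T_t$, updates it after each symbol, and predicts with $q^*$. If the vector ever leaves these sets, the compressor enters a permanent failure state and predicts uniformly. Since $\beta^*>1/2$, this takes at most $\lfloor\beta n\rfloor$ bits for large $n$. Failure has probability at most $ne^{-cn/2}$ and costs at most $n\ln n$ extra nats. This proves the second case.

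Now let $\beta<\beta^*$. The upper bound $O(n)$ follows from (2). For the lower bound, choose $M$ and $\nu$ with $\Xi_M(\nu)>\beta\ln2$. By continuity, we may take $\nu$ to have finite support in $(0,\infty)$ and at least two atoms. For each atom $z$, give the source $\lfloor n\nu(\{z\})/z\rfloor$ symbols of weight $z$. After normalization, these symbols have probability $(1+o(1))z/n$.

Suppose that $\lfloor\beta n\rfloor$-bit compressors achieve $R(p,q)=o(n)$ along a subsequence. By Lemma 1, there is a time $t=(1-o(1))n$ with $\mathbb ED(P_t\|q_t)\to0$. By Pinsker's inequality, $\|P_t-q_t\|_1\to0$ in probability. We show that the state then reveals almost all of $\mathbf N^t$.

Let $\varphi_\mu$ be the number of symbols of multiplicity $\mu\ge1$ in $X^t$, and let $S_\mu$ be their total probability. Poisson approximation and bounded differences give, for fixed $\mu$,

$$\varphi_\mu/n\to\pi_{\mu-1}/\mu,\qquad S_\mu\to\pi_\mu$$

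in $L^1$, where $\pi$ now corresponds to $\nu$. By exchangeability, indices of equal multiplicity have equal conditional probability. So for $N_j=\mu$,

$$nP_t(j)=\frac{n\,\mathbb E[S_\mu\mid\psi^t]}{\varphi_\mu}\ \longrightarrow\ \rho_\mu:=\frac{\int z^\mu e^{-z}\,d\nu}{\int z^{\mu-1}e^{-z}\,d\nu}$$

in probability. Since $\nu$ has at least two positive atoms, the Cauchy–Schwarz inequality shows that $\rho_1<\rho_2<\cdots$.

Fix $M'\ge4$, and let $3g$ be the smallest gap among $\rho_1,\dots,\rho_{M'}$. Estimate $N_j$ by the $\mu\le M'$ for which $\rho_\mu$ is nearest to $nq_t(j)$. These estimates are functions of $(K_t,\sigma_t)$.

With probability tending to one, $|nP_t(j)-\rho_{N_j}|\le g/2$ for all $j$ with $N_j\le M'$. An error at such an index then forces $|q_t(j)-P_t(j)|\ge g/n$. The number of these errors is therefore $o(n)$ in probability. At most $n/M'$ indices have $N_j>M'$. Hence, with probability tending to one, at most $2n/M'$ estimates are wrong.

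The wrong entries can be corrected by giving their positions and the partial sums of their true values. On the exceptional event, $\mathbf N^t$ still has at most $2^n$ possible values. Consequently

$$H(\mathbf N^t)\le\ln\big((n+1)2^{\beta n}\big)+2n\,h_2(2/M')+o(n).$$

Letting $M'\to\infty$ gives $\limsup H(\mathbf N^t)/n\le\beta\ln2$. On the other hand, $\nu_t\to\nu$ weakly, so Lemma 12(b) gives $\liminf H(\mathbf N^t)/n\ge\Xi_M(\nu)>\beta\ln2$. This contradiction proves the first case. ■

Since $\bar R(n)=\tilde\Theta(n^{1/3})$ [4], [5], the redundancy drops from order $n$ to essentially $n^{1/3}$ at $\beta^*n$ bits. To first order, redundancy $o(n)$ needs as much memory as the optimal redundancy does. In particular, approximate counters and sketches cannot lower the threshold.

## VII. Conclusion

With $B$ bits of memory, the optimal per-symbol pattern redundancy is doubly logarithmic in $\min(n,k)/B$ on average and logarithmic in the worst case. This separation is absent both for unconstrained compressors and under the partition constraints of [1]. For deduplication of i.i.d. chunks, shorter pointers to older entries remove most of the average loss at no cost in memory. Removing all of it, over unknown alphabets, requires as much memory as storing the counts.

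Three finer questions remain open: the exact per-symbol redundancy for $B=\beta n$ with $0<\beta<\beta^*$, the constant term in the average case for bounded $B$, and the constant term in the worst case. We have also not bounded the running time of the compressor in Theorem 13.
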